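# Optimal Bubble Covers: Halving the Clearance Exponent of Motion Planning for Rounded Robots and Application to Second-Order Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubble-based planners and safety filters confine a robot to a union of collision-free regions. Their cost depends on how many regions, and how many distance queries, are needed to retain every passage of clearance $\delta$. For $n$ degrees of freedom, the standard guarantee is of order $\delta^{-n}$. We halve this exponent for *rounded* robots, which have smooth kinematics and links padded by a positive radius, among arbitrary static obstacles. For a fixed robot and search radius, a deterministic algorithm covers the $\delta$-clear component of the start with $O(\delta^{-n/2})$ collision-free ellipsoids. It uses the same order of one-bit distance tests, and its running time is larger by a logarithmic factor. When contacts are nondegenerate, as for a freely moving rigid body, the exponent drops to $(n-1)/2$. Both query bounds are worst-case optimal over their classes of robots, even against randomized algorithms that receive exact distances and nearest points and need only find one path. For a spherical robot, the size of the cover is also worst-case optimal among covers by convex sets, whereas round bubbles can require $\Omega(\delta^{-(n-1)})$ regions. For fully actuated second-order systems with a margin of control authority, the cover yields a continuous safety filter that is feasible under bounded inputs.

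## I. Introduction

A safety filter permits only the motions that its safe set contains. BubbleCBF [1] builds this set from a finite union of balls, or *bubbles*, each certified by one value of a signed distance function (SDF). Its analysis takes the bubbles as given. It does not determine how many are needed before the filter stops closing usable passages, or how many queries it takes to find them. Both questions become pressing in the higher-dimensional configuration spaces that [1] proposes as future work.

These questions are a form of the narrow-passage problem. A configuration with clearance $\delta$ certifies a ball of radius proportional to $\delta$. Planners that must find every $\delta$-clear path therefore work at resolution $\delta$, at a cost of order $\delta^{-n}$ [2].

This reasoning uses only the Lipschitz continuity of distance. The squared distance also has a one-sided curvature bound, however irregular the obstacles are. For a robot padded by a radius $w$, this makes the free space convex up to error $O(\delta)$ on the much larger scale $\sqrt{w\delta}$. That fact alone does not give a small cover. The convex pieces may be thin in unknown directions, and a single piece may need polynomially many ellipsoids in $1/\delta$. We show that the right ellipsoid shape can be passed from each bubble to its neighbors at constant cost, and we bound the total number of ellipsoids by a duality argument.

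For a fixed rounded robot and search radius, we obtain the following results.

- We cover the $\delta$-clear component of the start using $O(\delta^{-n/2})$ ellipsoids and one-bit tests, or $O(\delta^{-(n-1)/2})$ when contacts are nondegenerate. Up to a logarithm, the time for $\delta$-complete planning falls from $\delta^{-3}$ to $\delta^{-1}$ for a sphere in space. It falls from $\delta^{-6}$ to $\delta^{-5/2}$ for a rounded rigid body, and to $\delta^{-3}$ for a rounded six-joint arm.
- We prove that both query exponents are sharp. For spherical robots we also determine, up to constants, the worst-case number of convex sets and of bits needed to represent the free space to accuracy $\delta$.
- For fully actuated second-order systems with a margin of control authority, we turn the cover into one control barrier function (CBF). Only a bounded number of bubbles contribute to it at any state.

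## II. Related Work

Distance-certified bubbles go back to Quinlan and Khatib [3]. Recent planners grow graphs of them from an SDF [4], [5], and our algorithm follows the same outward expansion. Region inflation [6] produces large anisotropic regions but does not bound the size of a complete cover. Tsao, Solovey, and Pavone [2] show that a roadmap on a fixed sample set needs $\Theta(\delta^{-n})$ samples when configuration-space obstacles are unrestricted. Subdivision planners [7] adapt the sizes of their cells, while we also adapt shapes and orientations. Exact algebraic planning [8] is incomparable, since it requires an explicit obstacle description.

Brown Kramer and Sabalka [9] identified the scale $\sqrt{w\delta}$ for spherical robots. They observed that $\delta$-clear positions this close are joined by a free segment, and used tightly packed corridors to bound the travel of a tactile robot from below. Their algorithms use a grid of spacing proportional to $\delta$. Our query lower bound adapts their corridors.

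For *convex* bodies, the exponent $(n-1)/2$ is classical [10]. Economical covers by Macbeath regions and their ellipsoids are developed in [11]–[13], and our counting argument borrows from [14] the pairing of a region with a polar region of reciprocal volume. Convexification by a quadratic term is standard in global optimization [15] and was combined with convex approximation for nearest-neighbor search in [16]. Such a lifting adds a dimension, which suggests the exponent $n/2$. Here we prove a packing bound for the nonconvex free space itself, recover the lost dimension, and construct the cover from a constant number of one-bit tests per region after initialization. Our local norms behave like Dikin ellipsoids [17], and we round them with the maximum-determinant bases of [18].

The filters in [1], [19] impose constraints for every component of a union. Ours combines familiar ideas: a braking backup [20], a predicted rest position as in reference governors [21], and smooth composition of barriers [22].

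## III. Problem Formulation

Let $q\in\mathbb R^n$, $n\ge2$, be the configuration. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Collisions are described by a padding radius $w>0$ and a nonempty, possibly infinite, family of $C^2$ maps $\Phi_\alpha:\mathbb R^n\to\mathbb R^m$. Define

$$
D(q)=\inf_\alpha|\Phi_\alpha(q)|,\qquad \mathcal F=\{D\ge w\},\qquad \mathcal F_\delta=\{D\ge w+\delta\}.
$$

Configurations in $\mathcal F$ are *free*, and those in $\mathcal F_\delta$ are *$\delta$-clear*.

In the main example, the robot is the $w$-neighborhood of a skeleton, and $\Phi_\alpha(q)$ is the vector from a point of a closed obstacle set $\mathcal O$ to a skeleton point. This includes sphere and capsule models, and bodies of any shape with a safety margin $w$. The set $\mathcal O$ is arbitrary and may include unobserved space, as in [1]. Self-collisions and joint limits can be added as further maps. The *spherical robot* has $\Phi_o(q)=q-o$ for $o\in\mathcal O\subset\mathbb R^n$.

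**Assumption 1 (Rounded robot).** There is a known $\Lambda\ge1$ such that $|\partial_e\Phi_\alpha|\le\Lambda$ and $|\partial_e^2\Phi_\alpha|\le\Lambda^2/w$ everywhere, for all $\alpha$ and all unit vectors $e$.

Assumption 1 is in force throughout. The next assumption is used only where stated.

**Assumption 2 (Nondegenerate contacts).** The gradient of $|\Phi_\alpha|$ has norm at least $1/\Lambda$ wherever $w\le|\Phi_\alpha|\le2w$.

Assumption 2 holds for all robot–obstacle pairs when $q$ includes a free translation of the robot. It may fail for self-collisions or a fixed base. The spherical robot satisfies both assumptions with $\Lambda=1$.

The environment is accessed through the barrier

$$
b(q)=\min\{D(q)^2-w^2,\;w^2\}.
$$

For $t>0$, the query $\mathrm{Test}(q,t)$ returns true if $b(q)\ge t$ and false if $b(q)<t/2$. In between, it may return either answer. We only use thresholds $t\ge w\delta/8$, so an estimate of $D$ with error at most $\delta/100$ suffices to implement a test.

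**Problem 1 (Complete bubble cover).** Let $0<\delta\le w\le\ell$ and $q_s\in\mathcal F_\delta$. Let $\mathcal Q_\delta$ be the connected component of $q_s$ in $\mathcal F_\delta\cap(q_s+\ell\mathbb B)$. Using few tests, find few ellipsoids whose union $\mathcal B$ satisfies

$$
\mathcal Q_\delta\subseteq\mathcal B\subseteq\mathcal F. \tag{1}
$$

Whatever the dynamics, such a cover retains every $\delta$-clear trajectory from $q_s$ within the search radius $\ell$. Our bounds involve

$$
N_0=\Big(\frac{\ell}{w}\Big)^n\Big(\frac w\delta\Big)^{n/2},\qquad
N_1=\Big(\frac{\ell}{w}\Big)^n\Big(\frac w\delta\Big)^{(n-1)/2}.
$$

Implied constants depend only on $n$ and $\Lambda$. Running time counts real arithmetic operations, including square roots and rounding to integers or powers of two.

## IV. Ellipsoidal Bubble Cover

We attach a norm to each configuration with positive clearance and use approximate balls of these norms as bubbles. In all constructions and proofs, we rescale lengths so that $w=1$, and we set $K=3\Lambda^2$. Then $b\le1$ everywhere and $b\ge\delta$ on $\mathcal F_\delta$.

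### A. Cover Design

**Lemma IV.1.** *The function $b$ is $3\Lambda$-Lipschitz, and $b(q)-K|q|^2$ is concave.*

*Proof.* Let $b_\alpha=|\Phi_\alpha|^2-1$. Where $b_\alpha\le1$, we have $|\partial_eb_\alpha|\le2\sqrt2\Lambda\le3\Lambda$. Where $|\Phi_\alpha|\le2$, we have

$$
\partial_e^2b_\alpha\le2\Lambda^2+2|\Phi_\alpha|\Lambda^2\le2K. \tag{2}
$$

Hence $\min\{b_\alpha,1\}$ is $3\Lambda$-Lipschitz, and $\min\{b_\alpha,1\}-K|q|^2$ is locally concave, thus concave. Both properties pass to the infimum over $\alpha$. ∎

For a configuration $x$ with $b(x)>0$, the function $g_x(a)=b(x+a)-K|a|^2$ is concave. Therefore

$$
C(x)=\{a: b(x+a)\ge4K|a|^2\}=\{a:g_x(a)\ge3K|a|^2\}
$$

is a compact convex neighborhood of the origin. Let $M(x)=C(x)\cap(-C(x))$, and let $\|\cdot\|_x$ be the norm with unit ball $M(x)$.

**Lemma IV.2 (Slow variation).** *Let $b(x)>0$.*

1. *For all $a$, $\;3K|a|^2\le b(x)\|a\|_x^2$. In particular, $M(x)\subseteq\mathbb B/3$.*
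2. *If $\|a\|_x\le1$, then $|b(x+a)-b(x)|\le\|a\|_x\,b(x)$.*
3. *If $\|y-x\|_x\le1/12$, then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$.*
4. *$M(x)$ contains $\frac{b(x)}{6\Lambda}\mathbb B$.*

*Proof.* Let $\|e\|_x=1$. Then $g_x(\pm e)\ge3K|e|^2$, so concavity gives $b(x)=g_x(0)\ge3K|e|^2$. This proves part 1.

For $a=\lambda e$ with $0\le\lambda\le1$, concavity gives

$$
g_x(\pm a)\ge(1-\lambda)b(x)+3K\lambda|e|^2.
$$

Thus $b(x+a)\ge(1-\lambda)b(x)$. Using $g_x(a)\le2b(x)-g_x(-a)$, we also get $b(x+a)=g_x(a)+K\lambda^2|e|^2\le(1+\lambda)b(x)$. This proves part 2.

Suppose that $\|y-x\|_x\le1/6$ and $\|a\|_x\le1/2$. Parts 2 and 1 give $b(y\pm a)\ge b(x)/3\ge4K|a|^2$. Hence $\|\cdot\|_y\le2\|\cdot\|_x$. If $\|y-x\|_x\le1/12$, it follows that $\|x-y\|_y\le1/6$, and exchanging $x$ and $y$ proves part 3.

Finally, if $|a|\le b(x)/(6\Lambda)$, then $b(x\pm a)\ge b(x)/2\ge b(x)^2/3\ge4K|a|^2$. ∎

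Call an origin-centered ellipsoid $E$ a *frame* at $x$ if $E\subseteq M(x)\subseteq4nE$. By part 3, a frame loses only a factor of two when moved to a nearby point. The next lemma repairs this loss.

**Lemma IV.3 (Frame update).** *Let $b(x)\ge\delta/4$. Given a centered ellipsoid $E'$ with $E'/2\subseteq M(x)\subseteq8nE'$, a frame at $x$ can be computed with $O(1)$ tests and operations. A frame at $q_s$ can be computed from scratch with $O(\log(2/\delta))$ tests and operations.*

*Proof.* Write $M=M(x)$. *Accept* a vector $a$ if $\mathrm{Test}(x+a,t)$ and $\mathrm{Test}(x-a,t)$ are both true for $t=\max\{8K|a|^2,\delta/8\}$. Every accepted vector lies in $M$. Every $a\in\frac38M$ is accepted, because Lemma IV.2 gives $b(x\pm a)\ge\frac58b(x)\ge\delta/8$ and $8K|a|^2\le\frac38b(x)$.

Take a set $Y$ of $O(1)$ points with $8nE'\subseteq Y+E'/32$, obtained as a linear image of a fixed net of the ball. Let $P\subseteq M$ be the convex hull of the accepted points of $Y$ and their negatives. Since $E'/32\subseteq M/16$, we have $\frac5{16}M\subseteq P+\frac1{16}M$. Comparing support functions gives $M/4\subseteq P$.

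Choose accepted points $a_1,\dots,a_n$ maximizing $|\det A|$, where $A=[a_1\cdots a_n]$. By Cramer's rule, $P\subseteq A[-1,1]^n$. For $E=A\mathbb B/\sqrt n$, we obtain

$$
E\subseteq\operatorname{conv}\{\pm a_i\}\subseteq M\subseteq4P\subseteq4nE.
$$

To initialize, let $M_\rho=M(q_s)\cap\rho\mathbb B$. The same procedure applies to $M_\rho$ if acceptance also requires $|a|\le\rho$. For $\rho=\delta/(6\Lambda)$, we know $M_\rho=\rho\mathbb B$. Since $M_\rho\subseteq M_{2\rho}\subseteq2M_\rho$, a frame for $M_\rho$ is a valid input for $M_{2\rho}$. We double $\rho$ until $\rho\ge1$, when $M_\rho=M(q_s)$. ∎

A center $x$ with frame $E_x$ defines the bubble

$$
\mathcal B_x=x+E_x/12=\{q:|R_x(q-x)|\le1\},
$$

where $R_x$ is upper triangular with positive diagonal. Let $Y_x\subseteq\mathcal B_x$ be a set of $O(1)$ points with $\mathcal B_x\subseteq Y_x+E_x/(800n)$, again an affine image of a fixed net.

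> **Algorithm 1: Ellipsoidal Bubble Cover**
>
> 1. Compute a frame at $q_s$. Set $X=\{q_s\}$ and put $q_s$ in a queue.
> 2. While the queue is nonempty, remove a center $x$ and examine each $z\in Y_x$ in turn:
>    - Discard $z$ if $|z-q_s|>\ell+1$ or $\mathrm{Test}(z,\delta/2)$ is false.
>    - Discard $z$ if $z\in y+E_y/48$ for some $y\in X$.
>    - Otherwise, compute a frame $E_z$ from $E_x$ by Lemma IV.3. Add $z$ to $X$ and to the queue, with parent $x$.
> 3. Return $\{\mathcal B_x:x\in X\}$.

Each frame update is valid. The test guarantees $b(z)\ge\delta/4$, and $\|z-x\|_x\le1/12$ gives $E_x/2\subseteq M(z)\subseteq8nE_x$.

### B. Size and Completeness Analysis

A bubble can have volume as small as order $\delta^n$, so comparing volumes directly gives no improvement. The following theorem is the main step.

**Theorem IV.4 (Packing bound).** *Let $0<\sigma\le1/2$, $0<\beta\le1$, and $\rho\ge1$. Let $X$ be a finite subset of a ball of radius $\rho$. Suppose that $b\ge\beta$ on $X$ and that the sets $x+\sigma M(x)$, $x\in X$, are pairwise disjoint. Then*

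$$
|X|=O(\sigma^{-n}\rho^n\beta^{-n/2}).
$$

*Under Assumption 2, $\;|X|=O(\sigma^{-n}\rho^n\beta^{-(n-1)/2})$.*

*Proof sketch.* To each center with $b(x)$ of order $c$, attach a scaled copy of the polar of $C(x)$. The product of its volume and that of $M(x)$ is at least of order $c^n$, so small bubbles have large polar regions. Two polar regions can meet only if their centers are within $\sqrt c$, and the corresponding bubbles then compete for the same small volume. Double counting gives the bound. The full proof is in Appendix A. ∎

**Theorem IV.5 (Bubble cover).** *Let $N=N_0$ under Assumption 1, and let $N=N_1$ if Assumption 2 also holds. Algorithm 1 terminates, and:*

1. *Every bubble lies in $\mathcal F$, and the half-size bubbles $x+E_x/24$ cover $\mathcal Q_\delta$.*
2. *There are $O(N)$ bubbles, and each meets $O(1)$ others.*
3. *The algorithm uses $O(N)$ tests and $O(N\log(1+N))$ operations.*

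*Proof.* We use Lemma IV.2 throughout.

*Size.* Set $\sigma=1/(1000n)$. If $z$ was inserted after $x$, then $z-x\notin E_x/48$, so $\|z-x\|_x>1/(192n)$. Suppose that $y$ lies in both $x+\sigma M(x)$ and $z+\sigma M(z)$. Comparing norms through $y$ gives $\|y-z\|_x\le4\sigma$. Hence $\|z-x\|_x\le5\sigma=1/(200n)$, a contradiction. Theorem IV.4 therefore applies at every stage, with $\beta=\delta/4$ and $\rho=\ell+1$. This proves termination and $|X|=O(N)$.

*Overlap.* If $\mathcal B_y$ meets $\mathcal B_x$, the norms at $x$ and $y$ agree within a factor of four, and $\|y-x\|_x\le5/12$. For all such $y$, the sets $y+\frac\sigma4M(x)$ are disjoint and lie in $x+M(x)$. There are at most $(4/\sigma)^n$ of them.

*Safety and coverage.* On $\mathcal B_x$ we have $\frac{11}{12}b(x)\le b\le\frac{13}{12}b(x)$. In particular, $\mathcal B_x\subseteq\mathcal F$.

Let $q\in\mathcal Q_\delta\cap\mathcal B_x$, and choose $z\in Y_x$ with $\|q-z\|_x\le1/(800n)$. Then $|z-q_s|\le\ell+1$ and $b(z)\ge\frac{11}{13}b(q)\ge\delta/2$, so $z$ passes the first check. Consequently $z\in y+E_y/48$ for some center $y$, possibly $y=z$. Comparing norms through $z$ gives $\|q-z\|_y\le1/(200n)$. Thus $q-z\in E_y/50$, and $q\in y+E_y/24$.

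The closed half-size bubbles and the interiors of the full bubbles therefore cover the same subset of $\mathcal Q_\delta$. This subset contains $q_s$ and is both closed and open in $\mathcal Q_\delta$. By connectedness, it equals $\mathcal Q_\delta$.

*Cost.* Initialization costs $O(\log(2/\delta))=O(N)$. Each center then needs $O(1)$ tests, operations, and searches among existing centers. Appendix B performs each search in $O(\log(1+N))$ operations. ∎

**Corollary IV.6 (Planning).** *Given a goal $q_g$, within the bounds of Theorem IV.5 one can either find a free polygonal path from $q_s$ to $q_g$ or correctly report that $q_g\notin\mathcal Q_\delta$. For the spherical robot, $O(N_1)$ ordinary collision checks, of the form "is $q\in\mathcal F$?", suffice.*

*Proof.* If no bubble contains $q_g$, then $q_g\notin\mathcal Q_\delta$. Otherwise, join $q_g$ to the center of a bubble containing it and follow parents to $q_s$. Each segment lies in a bubble.

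For the second claim, we simulate a test with $O(1)$ collision checks. If $t>1$, answer false. Otherwise, put $r=\sqrt{1+t}-1<1/2$. Fix finitely many unit vectors $e$ such that every unit vector has inner product at least $7/8$ with one of them. Answer true if $q$ and all the points $q+re$ are free. This happens whenever $b(q)\ge t$.

Conversely, suppose that the answer is true, and let $d=|q-o|\ge1$ for some $o\in\mathcal O$. A direction $e$ toward $o$ gives $1\le d^2-\frac74dr+r^2$. Hence $d^2-1\ge\frac74r-r^2\ge r+r^2/2=t/2$, and so $b(q)\ge t/2$. ∎

## V. Safe Control of Second-Order Systems

We now enforce the cover for the dynamics considered in [1]:

$$
\dot q=v,\qquad \dot v=f(q,v)+G(q,v)u,\qquad u\in\mathcal U. \tag{3}
$$

Here $f$ and $G$ are locally Lipschitz, and $\mathcal U$ is compact and convex.

**Assumption 3 (Control authority).** There is $\bar a>0$ such that, whenever $q\in\mathcal F$ and $|v|^2\le\bar aw$, every acceleration of norm at most $\bar a$ is produced by some $u\in\mathcal U$.

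Let $v_\delta=(\bar a^2w\delta)^{1/4}$. Define a stopping displacement and a predicted rest position by

$$
r(v)=\frac{\sqrt{|v|^2+v_\delta^2}}{2\bar a}\,v,\qquad p=q+r(v).
$$

The bubbles combine into the $C^1$ barrier

$$
H=\sum_{x\in X}\max\{h_x,0\}^2,\qquad h_x(q,v)=1-2|R_x(p-x)|^2-2|R_xr(v)|^2.
$$

Fix $\theta\in(0,1/16]$ that is a regular value of $q\mapsto H(q,0)$. This function is $C^1$ and semialgebraic, so only finitely many values are excluded. Set $\mathcal S=\{H\ge\theta\}$. Given $\gamma>0$ and a continuous nominal controller, the safety filter is

$$
u^*(q,v)=\arg\min_{u\in\mathcal U}|u-u_{\rm nom}(q,v)|^2
\quad\text{s.t.}\quad \dot H+\gamma(H-\theta)\ge0. \tag{4}
$$

This is a quadratic program when $\mathcal U$ is a polytope.

**Theorem V.1 (Safety filter).** *Under Assumptions 1 and 3:*

1. *Problem (4) is feasible and $u^*$ is continuous on a neighborhood of $\mathcal S$. Closed-loop trajectories starting in $\mathcal S$ remain there for all time and satisfy $q(t)\in\mathcal F$.*
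2. *At every state, only $O(1)$ terms of $H$ are nonzero.*
3. *The set $\mathcal S$ contains $\mathcal Q_\delta\times\{0\}$.*
4. *Suppose that $q\in\mathcal Q_\delta$ is the midpoint of a $\delta$-clear $C^2$ curve of length $2\sqrt{w\delta}$ and curvature at most $1/w$. Then $(q,v)\in\mathcal S$ for every tangent velocity with $|v|\le v_\delta/(4800n\Lambda)$.*

*Proof.* See Appendix C. ∎

The safe set thus contains speeds of order $\delta^{1/4}$ along gently curved narrow passages. By comparison, a robot with acceleration at most $\bar a$ can remain in one round bubble of radius $\delta$ only if its speed is at most $2\sqrt{\bar a\delta}$.

## VI. Lower Bounds

Richer queries, randomization, and other representations do not improve the worst-case bounds for a spherical robot.

**Theorem VI.1 (Optimality).** *Let $\delta\le10^{-4}w$, and let $\ell/w$ exceed a sufficiently large constant depending on $n$. The following hold for the spherical robot in $\mathbb R^n$.*

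1. *Suppose that a randomized algorithm makes at most $T$ queries, each returning the exact distance to $\mathcal O$ and all nearest obstacle points. If it outputs a free path from $q_s$ to $q_g$ with probability at least $1/2$ whenever $q_g\in\mathcal Q_\delta$, then $T=\Omega(N_1)$.*
2. *In some environment, every union of convex sets satisfying (1) has $\Omega(N_1)$ members.*
3. *Every encoding of a set satisfying (1) needs $\Omega(N_1)$ bits in some environment.*
4. *In some environment, every union of balls satisfying (1) has $\Omega\big((\ell/w)^n(w/\delta)^{n-1}\big)$ members.*

*For a ball in $\mathbb R^{n+1}$ whose center is confined to a hyperplane, Assumption 1 holds with $\Lambda=1$, and the bound in part 1 becomes $\Omega(N_0)$.*

*Proof.* See Appendix D. ∎

Together with Corollary IV.6, this shows that the query complexity of planning for a spherical robot is $\Theta(N_1)$, both for yes/no collision checks and for exact nearest-point queries. The $O(N_1)$ answers received by Algorithm 1 determine its output, so they also form an encoding of optimal length. The benefit of padding depends on the ratio $w/\delta$: at $w=10^4\delta$, the lower bound is again of order $(\ell/\delta)^n$.

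## VII. Conclusions

Positive padding halves the clearance exponent of motion planning without any regularity of the obstacles. Ellipsoidal bubbles attain the optimal worst-case query bounds, and they support a continuous bounded-input safety filter for fully actuated systems. The results concern fixed dimension. The constants grow rapidly with $n$, and we have not evaluated the algorithm experimentally. Practical constants, underactuated dynamics, and moving obstacles remain open.

## Appendix

### A. Proof of Theorem IV.4

Fix $c\in(0,1]$, and let $X_c=\{x\in X:c\le b(x)<2c\}$. For $x\in X_c$, define

$$
C(x)^\circ=\{\xi:\xi\cdot a\le1\text{ for all }a\in C(x)\},\qquad
Z(x)=x+\tau C(x)^\circ,\qquad \tau=\frac{c}{12K}.
$$

By part 4 of Lemma IV.2, $C(x)^\circ\subseteq(6\Lambda/c)\mathbb B$. Hence $Z(x)\subseteq x+\mathbb B$.

*Step 1: Reciprocal volumes.* Choose $\xi_1,\dots,\xi_n\in C(x)^\circ$ maximizing $\Delta=|\det[\xi_1\cdots\xi_n]|>0$. These points and the origin span a simplex in $C(x)^\circ$, so $\operatorname{vol}C(x)^\circ\ge\Delta/n!$.

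By Cramer's rule, every point of $C(x)^\circ$ has the form $\sum_it_i\xi_i$ with $|t_i|\le1$. Thus $\sum_i|\xi_i\cdot a|\le1$ implies $\pm a\in C(x)^{\circ\circ}=C(x)$. The set of such $a$ has volume $2^n/(n!\Delta)$. Therefore

$$
\operatorname{vol}M(x)\,\operatorname{vol}Z(x)\ge\frac{(2\tau)^n}{(n!)^2}. \tag{5}
$$

*Step 2: Distant centers have disjoint polar regions.* Let $x,y\in X_c$ and $a=y-x$. Suppose that $4K|a|^2>c$, and put $\lambda=c/(4K|a|^2)<1$. Concavity gives

$$
g_x(\lambda a)\ge(1-\lambda)b(x)+\lambda\big(b(y)-K|a|^2\big)
\ge c-\lambda K|a|^2=3\lambda K|a|^2\ge3K|\lambda a|^2.
$$

Hence $\lambda a\in C(x)$, and symmetrically $-\lambda a\in C(y)$. If $x+\tau\xi=y+\tau\eta$ with $\xi\in C(x)^\circ$ and $\eta\in C(y)^\circ$, then

$$
|a|^2=\tau(\xi-\eta)\cdot a\le\frac{2\tau}{\lambda}=\frac23|a|^2,
$$

which is impossible. Thus $Z(x)\cap Z(y)\ne\emptyset$ implies $|x-y|\le\sqrt{c/12}$.

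*Step 3: Double counting.* Let $V(c)$ be the supremum of the volume of $\{0\le b\le3c\}$ inside a ball of radius $\sqrt c$. Fix $z$, and consider the centers $x\in X_c$ with $z\in Z(x)$. By Lemma IV.2, each set $x+\sigma M(x)$ lies in $\{0\le b\le3c\}$ and within distance $\sqrt{c/18}$ of $x$. By Step 2, all these sets lie in one ball of radius $\sqrt c$. They are disjoint, so their total volume is at most $V(c)$. Integrating over $z$ gives

$$
\sum_{x\in X_c}\operatorname{vol}(\sigma M(x))\operatorname{vol}Z(x)
\le\operatorname{vol}\big((\rho+1)\mathbb B\big)\,V(c).
$$

With (5), this yields

$$
|X_c|=O\big(\sigma^{-n}\rho^nc^{-n}V(c)\big). \tag{6}
$$

Since $V(c)=O(c^{n/2})$, summing over $c=2^k\beta\le1$, $k\ge0$, proves the first bound.

*Step 4: Nondegenerate contacts.* Under Assumption 2, we show that $V(c)=O(c^{(n+1)/2})$. Put $\omega=1/(\Lambda\sqrt n)$. We may assume $6c\le1$ and $2\sqrt c\le\omega/K$, since otherwise $c$ is bounded below and the claim is immediate.

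Let $0\le b(q)\le3c$, and choose $\alpha$ with $0\le b_\alpha(q)\le6c$. Assumption 2 gives $|\nabla b_\alpha(q)|\ge2/\Lambda$. Hence $\partial_eb_\alpha(q)\le-2\omega$ for one of the $2n$ signed coordinate vectors $e$. For $0\le h\le\omega/K$, we have $|\Phi_\alpha(q+he)|\le\sqrt2+1/3<2$. By (2),

$$
b(q+he)\le6c-2\omega h+Kh^2\le6c-\omega h.
$$

Say that a point $q$ of $\{0\le b\le3c\}$ has *type $e$* if $b(q+he)\le6c-\omega h$ for all $h\in[0,\omega/K]$. Each type is a closed set, and every point has a type.

Inside a ball of radius $\sqrt c$, two points $q$ and $q+he$ of type $e$, with $h>0$, satisfy $0\le6c-\omega h$. Every line parallel to $e$ therefore meets this type, within the ball, in length at most $6c/\omega$. Fubini's theorem gives $V(c)=O(c\cdot c^{(n-1)/2})$. Substituting in (6) and summing proves the second bound. ∎

### B. Neighbor Search in Theorem IV.5

When $x$ is expanded, a center $y$ can cause a candidate to be discarded only if $\mathcal B_y$ meets $\mathcal B_x$. We find all such centers by rounding shapes and positions.

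Multiply each row of $R_x$ by a number in $[1,2)$ so that its diagonal entry becomes a power of two. Then process the columns $j=2,\dots,n$ in order. For each $i<j$, subtract from row $i$ a multiple in $[0,1)$ of row $j$, so that entry $(i,j)$ becomes an integer multiple of entry $(j,j)$. Earlier columns are unchanged. The result is

$$
T_x=U_x\operatorname{diag}(2^{k_1},\dots,2^{k_n}),
$$

where $U_x$ is an integer upper triangular matrix with unit diagonal. Both $T_xR_x^{-1}$ and its inverse have norm $O(1)$.

Store $x$ in a balanced search tree under the key $(T_x,\lfloor T_xx\rfloor)$. Centers sharing a key with matrix $T$ lie in one translate of $T^{-1}[0,1]^n$, and their bodies $M(x)$ agree with $T^{-1}\mathbb B$ up to constant factors. Since the sets $x+\sigma M(x)$ are disjoint, each key holds $O(1)$ centers.

If $\mathcal B_y$ meets $\mathcal B_x$, then $T_yT_x^{-1}$ and its inverse have norm $O(1)$. We can write

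$$
T_yT_x^{-1}=U_y\operatorname{diag}(2^{j_1},\dots,2^{j_n})U_x^{-1}.
$$

Its diagonal entries are the numbers $2^{j_i}$, so $|j_i|=O(1)$. Since $U_x^{-1}$ is integral, all its entries are bounded integer multiples of a fixed power of $1/2$. This leaves $O(1)$ explicitly enumerable possibilities for $T_y$. For each of them, $|T_y(y-x)|=O(1)$ leaves $O(1)$ possibilities for $\lfloor T_yy\rfloor$. Thus $O(1)$ tree lookups suffice. ∎

### C. Proof of Theorem V.1

If $h_x>0$, then

$$
|R_x(q-x)|^2\le2|R_x(p-x)|^2+2|R_xr|^2<1,
$$

so $q\in\mathcal B_x\subseteq\mathcal F$. Part 2 now follows from bounded overlap. We also have $r\in E_x/12$, so $|v|^2/(2\bar a)\le|r|\le1/36$. Hence $\mathcal S$ is compact and Assumption 3 applies on it.

We next show that the barrier constraint in (4) can be met strictly on $\mathcal S$.

*Case (a): $v\ne0$.* Choose the acceleration

$$
\dot v=-\frac{2\bar a\sqrt{|v|^2+v_\delta^2}}{2|v|^2+v_\delta^2}\,v,
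$$

whose norm is at most $\bar a$. Differentiation gives $\dot r=-v$ and $\dot p=0$. Since $r$ is a positive multiple of $v$, we get $\dot h_x=4(R_xr)\cdot(R_xv)>0$ for every $x$. Thus $\dot H>0$.

*Case (b): $v=0$.* Here $\dot H=\frac{v_\delta}{2\bar a}\nabla_qH(q,0)\cdot\dot v$. If $H>\theta$, take $\dot v=0$. If $H=\theta$, the gradient is nonzero, and we accelerate along it.

Strict feasibility persists on a neighborhood of $\mathcal S$. There, convexity and compactness of $\mathcal U$ make the feasible set continuous in the state. The unique minimizer $u^*$ is then continuous by Berge's maximum theorem. Closed-loop solutions exist, and $e^{\gamma t}(H-\theta)$ is nondecreasing along them in this neighborhood. They cannot leave $\mathcal S$, and compactness extends them for all time. This proves part 1.

Let $q\in\mathcal Q_\delta$. Theorem IV.5 gives a center with $|R_x(q-x)|\le1/2$. If $\|r\|_q\le1/(1200n)$, then $\|r\|_x\le1/(600n)$, so $|R_xr|\le1/12$. It follows that

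$$
h_x\ge1-2(7/12)^2-2(1/12)^2>1/4,
$$

and $(q,v)\in\mathcal S$. Taking $v=0$ proves part 3.

For part 4, let $e$ be the unit tangent and put $t=\sqrt\delta/(4\Lambda)$. The points $q\pm te$ are within $t^2/2$ of the curve. Hence $b(q\pm te)\ge\delta-\frac32\Lambda t^2\ge4Kt^2$, which gives $\|e\|_q\le4\Lambda/\sqrt\delta$. The stated speed bound gives $|r|\le\sqrt\delta/(4800n\Lambda)$. Therefore $\|r\|_q\le1/(1200n)$, as required. ∎

### D. Proof of Theorem VI.1

Put $\kappa=\sqrt\delta$ and $L=\ell/10$. In this proof, $(x,y,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ are coordinates. Except in part 2, take $q_s=(-2,0,0)$.

**Part 1.** Let $z_k=2(1+\delta)k$ for $k\in\mathbb Z$. Place *plates* $[0,L]\times\mathbb R^{n-2}\times\{z_k+1+\delta\}$.

A *lane* is a pair $(y_0,k)$ with $y_0\in20\kappa\mathbb Z^{n-2}$, $|y_0|\le L$, and $|z_k|\le L$. For each $k$, add the lowered ceiling $[0,L]\times\mathbb R^{n-2}\times\{z_k+1-2\delta\}$, with the strip $|y-y_0|<3\kappa$ removed for each lane $(y_0,k)$. For $n=2$, such a strip is the whole lowered ceiling.

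Each lane has a *slot* for every $x_0\in20\kappa\mathbb Z\cap[2,L-2]$. A slot may hold the *plug*

$$
\{x_0\}\times\{y:|y-y_0|\le3\kappa\}\times\{z_k+1-2\delta\}.
$$

There are $\mu=\Omega(L(L/\kappa)^{n-2})$ lanes with $\nu=\Omega(L/\kappa)$ slots each, so $\mu\nu=\Omega(N_1)$.

A free configuration with $0\le x\le L$ has $|z-z_k|\le\delta$ for some $k$. It cannot lie directly below that level's lowered ceiling or one of its plugs. Thus every free path from $q_s$ to $q_g=(L+2,0,0)$ traverses an entire unplugged lane. Conversely, the axis of an unplugged lane is $\delta$-clear, because $9\delta+(1-2\delta)^2\ge(1+\delta)^2$. Joining it to $q_s$ and $q_g$ within the hyperplanes $x=-2$ and $x=L+2$ shows that $q_g\in\mathcal Q_\delta$.

Each query depends on at most one slot. To see this, suppose that a plug point at level $k$ is no farther from the query $(x,y,z)$ than the nearest plate. If $x$ were at distance $u>0$ from $[0,L]$, this would require $(u+2)^2\le u^2+(1+\delta)^2$, which is false. So $x\in[0,L]$. Let $d$ be the horizontal distance to the plug point, and let $h=z_k+1-2\delta-z$. Then

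$$
|h|\le1+\delta,\qquad d^2+h^2\le(h+3\delta)^2.
$$

These inequalities give $d\le3\kappa$ and $-3\delta/2\le h\le1+\delta$, which determine the slot from the query point.

Now plug one independent uniformly random slot in each lane, and remove the plug from an independent uniformly random lane $J$. By averaging, it suffices to consider a deterministic algorithm. Suppose that $T\le\mu\nu/64$. Run the algorithm on the fully plugged environment, and call a lane *exposed* if its plug is inspected.

Conditional on the other lanes, the slots of a given lane are inspected in a fixed order until it is exposed. The probability of exposure within its first $\nu/8$ inspections is therefore at most $1/8$. At most $8T/\nu\le\mu/8$ lanes receive more inspections than that. Hence the expected number of exposed lanes is at most $\mu/4$.

If $J$ is not exposed, removing its plug does not change the run. The output of the fully plugged run is independent of $J$ and is valid for at most one value of $J$. The success probability is thus at most $1/4+1/\mu<1/2$. This proves part 1.

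For the final assertion of the theorem, use the same construction in $\mathbb R^{n+1}$, confine the center to $z=0$, and open lanes only at $k=0$. Then $\mu\nu=\Omega((L/\kappa)^n)=\Omega(N_0)$.

**Part 2.** Let $e_1$ be the first coordinate vector. For each $o\in12\mathbb Z^n$, take as obstacles the point $o$ and the hemisphere

$$
\{q:|q-o|=4,\ (q-o)\cdot e_1\ge0\}.
$$

Set $q_s=6e_1$. The boundaries of the cubes $o+[-6,6]^n$ are $\delta$-clear. So are the spheres $|q-o|=1+\delta$ and the segments from $o-(1+\delta)e_1$ to $o-6e_1$. Hence $\mathcal Q_\delta$ contains these spheres for all $|o|\le\ell/2$.

On the half of each such sphere where $(q-o)\cdot e_1\ge0$, mark $\Omega(\kappa^{-(n-1)})$ points at mutual distance at least $4\kappa$. There are $\Omega(N_1)$ marks in total, and no two are joined by a free segment:

- For two marks on one sphere, the midpoint has squared distance at most $(1+\delta)^2-4\delta<1$ from $o$.
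- For marks $p,p'$ on different spheres, order them so that $(p'-p)\cdot e_1\ge0$. The segment from $p$ to $p'$ crosses the hemisphere belonging to $p$.

Each convex subset of $\mathcal F$ therefore contains at most one mark.

**Part 3.** Use the plates $[0,L]\times\mathbb R^{n-2}\times6\mathbb Z$. Add any subset of the $\Omega(N_1)$ obstacle points $(x,y,6k+3\delta)$ with $(x,y)\in10\kappa\mathbb Z^{n-1}$, $0\le x\le L$, $|y|\le L$, and $|6k|\le L$.

If such a point is present, then $(x,y,6k+1+\delta)\notin\mathcal F$. If it is absent, this configuration belongs to $\mathcal Q_\delta$: move up to height $6k+3$, then horizontally to $x=-2$, and then to $q_s$. A set satisfying (1) thus determines the chosen subset, and there are $2^{\Omega(N_1)}$ subsets.

**Part 4.** Use only the plates from part 1. The set $\mathcal Q_\delta$ contains the patches $\{2\le x\le L-2,\ |y|\le L,\ z=z_k\}$ with $|z_k|\le L$. Their total $(n-1)$-dimensional volume is $\Omega(L^n)$.

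A ball in $\mathcal F$ that meets a patch has radius at most $\delta$. Otherwise, shrinking it toward a common point would give a free ball of radius in $(\delta,1]$ inside $0\le x\le L$, where the free layers have thickness only $2\delta$. Each ball therefore covers patch volume $O(\delta^{n-1})$, and $\Omega(L^n/\delta^{n-1})$ balls are needed. ∎
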